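# Convex Integral Functionals and Normability

Claude

*Autonomous unpublished manuscript*

## §1. Introduction.

Let $(T,\mathcal A,\mu)$ be a complete $\sigma$-finite measure space, and let $X$ be a separable reflexive Banach space with dual $Y$. A normal convex integrand $f$ on $T\times X$ and its conjugate $g$ on $T\times Y$ give rise to the functionals

$$I_f(x)=\int_T f(t,x(t))\,\mu(dt),\qquad I_g(y)=\int_T g(t,y(t))\,\mu(dt) \tag{1}$$

on spaces $L$ and $M$ of measurable functions, paired by $\langle x,y\rangle_T=\int_T\langle x(t),y(t)\rangle\,\mu(dt)$. Rockafellar [16, Theorem 2] proved that $I_f$ and $I_g$ are conjugate whenever $L$ and $M$ are decomposable and neither functional is identically $+\infty$. The subdifferential $\partial I_f:L\to M$ is then described by

$$y(t)\in\partial f_t(x(t))\quad\text{for almost every } t. \tag{2}$$

No norm on $L$ is needed for this. A norm is used at the next step of [16], where (2) is shown to define a maximal monotone operator. That is done for $L=L^p_X$, $1\le p<\infty$, by the theorem in [15] on subdifferentials from a Banach space to its dual. We ask how far this step can be extended among decomposable spaces.

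Outside Banach spaces, subgradients may fail to exist. Brøndsted and Rockafellar [3] gave an example in a Fréchet space, and Voisei [19] has studied which functions on a locally convex space have maximal monotone subdifferentials. Integral functionals form a narrow class, however, and one might expect them to behave well on many other spaces. The conjugacy theorem has been extended in several directions (see Bùi and Combettes [4]), and duality in Orlicz, Banach and Fréchet function spaces is treated by Ruf [17] and by Pennanen and Perkkiö [14]. We know of no result saying which spaces admit the maximality conclusion.

The question is connected with factorization. Lozanovskii [13] proved that a scalar Banach function space $E$ of full support and its Köthe dual $E^\times$ satisfy

$$E\cdot E^\times=L^1, \tag{3}$$

where the left side is the set of pointwise products. Other proofs are due to Jamison and Ruckle [7], for sequences, and to Gillespie [6]. Schep [18] and Kolwicz, Leśnik and Maligranda [10] have studied the existence and uniqueness of factors, and Kalton [8] constructed spaces from quantitative data of the kind supplied by (3). This work starts from norms, quasi-norms or uniform estimates. We know of no earlier theorem that recovers a norm from the purely algebraic identity (3).

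We shall show that the norm is essentially unavoidable. Suppose that $L$ and $M$ are decomposable and that each is the Köthe dual of the other. Suppose also that the pair is *regular*: either one of the spaces is a Fréchet space continuously included in the measurable functions, or $\mu$ is separable and both spaces are analytic (for instance Borel) for convergence in measure. Then:

*The operator $\partial I_f$ is maximal monotone for every $f$ allowed by the conjugacy theorem if and only if $L$ is a Banach function space under some norm.*

When $L$ is not such a space and $\mu$ is finite or nonatomic, a generic regularized least-squares functional has no subgradient at any point (Theorems 1 and 2). Under the same regularity assumption we obtain a converse of Lozanovskii's theorem: if $E=E^{\times\times}$ satisfies (3), then $E$ is a Banach function space (Theorem 3).

Whether regularity can be dropped is independent of ZFC. Under the continuum hypothesis, both converses fail without it, on $[0,1]$ and on the integers (Theorem 4). In the Cohen model, both hold without it for every separable measure (Theorem 5).

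## §2. Decomposable Pairs and Maximal Monotonicity.

Throughout, $\mu\neq0$ and $X\ne\{0\}$. The norms of $X$ and $Y$ are written $|\cdot|$. Fix a probability measure $\lambda$ with the same null sets as $\mu$. The space $L^0_X$ of classes of measurable functions $T\to X$ is completely metrizable for convergence in $\lambda$-measure. It is Polish when $\mu$ is *separable*, that is, when $L^1$ is separable. The subscript is omitted for real functions, and $L^\infty_X(S)$ denotes the essentially bounded functions vanishing outside $S$. Put

$$[x,y]_S=\int_S|\langle x(t),y(t)\rangle|\,\mu(dt),\qquad [x,y]=[x,y]_T. \tag{4}$$

The *Köthe dual* of $L\subset L^0_X$ is

$$L^\times=\{y\in L^0_Y\mid [x,y]<\infty\text{ for all }x\in L\},$$

and similarly for subsets of $L^0_Y$. By Fatou's lemma, (4) is lower semicontinuous on $L^0_X\times L^0_Y$. If $L$ is a Fréchet space continuously included in $L^0_X$ and $y\in L^\times$, the seminorm $[\cdot,y]$ is therefore continuous on $L$, by Baire's theorem.

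We use the following form of [16, Theorem 1]. A closed-valued multifunction into a Polish space, with measurable graph, has a sequence of measurable selections that is dense in each nonempty value. In particular, every $x\in L^0_X$ has a *norming function*: a measurable $y$ with $|y|\le1$ and $\langle x,y\rangle=|x|$. The same holds with $X$ and $Y$ interchanged.

A linear subspace $L$ of $L^0_X$ is *decomposable* if its members remain in $L$ when they are replaced, on a set $S$ of finite measure, by any bounded measurable function. It then contains $L^\infty_X(S)$. By a *pair* $(L,M)$ we mean decomposable subspaces $L\subset L^0_X$ and $M\subset L^0_Y$ with $M\subset L^\times$. The pair is *perfect* if $M=L^\times$ and $L=M^\times$. Every pair is contained in a perfect one, namely $(M^\times,M^{\times\times})$.

A *normal convex integrand* is a jointly measurable $f:T\times X\to(-\infty,+\infty]$ for which each $f_t=f(t,\cdot)$ is proper, convex and lower semicontinuous. Its conjugate $g$ is again one [16, Proposition 2]. The integrals (1) are taken to be $+\infty$ if the positive part is not summable. We call $f$ *admissible* for $(L,M)$ if $I_f(x_0)<+\infty$ and $I_g(y_0)<+\infty$ for some $x_0\in L$ and $y_0\in M$. For such $f$, the conjugacy of $I_f$ and $I_g$ and formula (2) hold. The graph of $\partial f_t$ is

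$$\Gamma(t)=\{(u,v)\in X\times Y\mid f(t,u)+g(t,v)\le\langle u,v\rangle\}, \tag{5}$$

and $\Gamma$ is a closed-valued measurable multifunction. We say that $\partial I_f$ is *nonempty* if its graph is nonempty.

**Proposition 1.** *Let $f$ be admissible for a pair $(L,M)$. Then $\partial I_f$ is maximal monotone if and only if it is nonempty.*

**Proof.** The empty operator is not maximal. For the converse we use a splicing argument of the kind familiar in $L^2$ (compare [2]).

Let $\bar y\in\partial I_f(\bar x)$, and let $(x,y)\in L\times M$ lie outside the graph. The set $N$ where $(x(t),y(t))\notin\Gamma(t)$ has positive measure. Take a dense sequence $(x_i,y_i)$ of measurable selections of $\Gamma$. Each $\Gamma(t)$ is maximal monotone by [15], so for $t\in N$ there is a first $i$ with $\langle x(t)-x_i(t),y(t)-y_i(t)\rangle<0$. Use this index on $N$, and use $(x,y)$ elsewhere. This gives a measurable selection $(x',y')$ of $\Gamma$ for which $\psi=\langle x-x',y-y'\rangle$ is negative on $N$ and zero elsewhere.

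Choose sets $S_k\uparrow T$ of finite measure on which $x'$ and $y'$ are bounded. Let $(z_k,w_k)$ equal $(x',y')$ on $S_k$ and $(\bar x,\bar y)$ elsewhere. Then $(z_k,w_k)$ is in the graph of $\partial I_f$, and

$$\langle x-z_k,y-w_k\rangle_T=\int_{S_k}\psi\,d\mu+\int_{T\setminus S_k}\langle x-\bar x,y-\bar y\rangle\,d\mu .$$

The right side is negative for large $k$. Thus $(x,y)$ cannot be added to the graph. ∎

A *Banach function space* is a subspace $L$ of $L^0_X$ with a complete norm, such that the inclusion in $L^0_X$ is continuous and

$$\varphi x\in L,\qquad \|\varphi x\|\le\|\varphi\|_\infty\|x\|\qquad(\varphi\in L^\infty,\ x\in L). \tag{6}$$

For $X=R^1$ this is the usual notion. In general the norm need not depend on $|x|$ alone.

The next theorem is the easier half of the characterization. It covers pairs in which neither space is the Banach dual of the other. Its proof adapts the removal of singular functionals in [16, §4].

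**Theorem 1.** *Let $(L,M)$ be a pair in which $L$ is a Banach function space and $M=L^\times$. Then $\partial I_f$ is maximal monotone for every admissible $f$.*

**Proof.** The elements of $M$ act continuously on $L$, so the proper convex functional $I_f$, being conjugate to $I_g$, is lower semicontinuous in norm. Such a functional on a Banach space is subdifferentiable somewhere [3]. Hence there are $x\in L$, with $I_f(x)$ finite, and $\xi\in L^*$ such that

$$I_f(z)\ge I_f(x)+\xi(z-x)\qquad(z\in L). \tag{7}$$

For $z\in L$, the set function $m_z(A)=\xi(1_Az)$ is finitely additive, vanishes on null sets, and has variation at most $\|\xi\|\|z\|$. Passage to the countably additive part is a positive linear contraction that commutes with restriction to measurable sets [20]. Let $Pz$ be the density of the countably additive part of $m_z$. Then $P:L\to L^1$ is bounded and linear, and

$$P(1_Az)=1_APz. \tag{8}$$

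We claim that $Pz=\langle z,y\rangle$ for some $y\in L^0_Y$. Let $S$ have finite measure. The inclusion $L^\infty_X(S)\to L$ is continuous by the closed graph theorem. For $A\subset S$, define $\nu(A)\in Y$ by

$$\langle e,\nu(A)\rangle=\int_AP(1_Se)\,d\mu\qquad(e\in X).$$

Applying $P$ to simple functions and using (8), we see that $\nu$ has bounded variation. It is weakly countably additive, hence countably additive, and it vanishes on null sets. Since reflexive spaces have the Radon–Nikodým property [5], $\nu$ has a density $y\in L^1_Y(S)$. By (8), $Pz=\langle z,y\rangle$ for countably valued $z\in L^\infty_X(S)$. By continuity this holds for all $z\in L^\infty_X(S)$.

Now let $S$ run through a countable partition of $T$. Another use of (8) proves the claim for all $z\in L$. Since $Pz\in L^1$, we have $y\in L^\times=M$.

If $I_f(z)<+\infty$, then (7) applied to $x+1_A(z-x)$ gives

$$\int_A\{f(t,z(t))-f(t,x(t))\}\,\mu(dt)\ge m_{z-x}(A)\qquad(A\in\mathcal A).$$

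Taking countably additive parts yields $I_f(z)-I_f(x)\ge\langle z-x,y\rangle_T$. Thus $y\in\partial I_f(x)$, and Proposition 1 applies. ∎

There is a second sufficient condition, which mentions no norm. A linear subspace $E$ of $L^0$ is *solid* if it is stable under multiplication by $L^\infty$. We then write $E_X=\{x\in L^0_X\mid |x|\in E\}$.

**Proposition 2.** *Let $E$ and $F$ be solid decomposable subspaces of $L^0$ with $E\cdot F=L^1$. Then $\partial I_f$ is maximal monotone for every $f$ admissible for the pair $(E_X,F_Y)$.*

**Proof.** Take $x_0,y_0$ as in the definition of admissibility. The function

$$h(t)=f(t,x_0(t))+g(t,y_0(t))-\langle x_0(t),y_0(t)\rangle$$

is nonnegative and summable. Choose strictly positive $a\in E$ and $b\in F$ with $ab\ge h$.

Fix $t$ outside a null set, and suppress it from the notation. By reflexivity, the function $u\mapsto f(u)-\langle u,y_0\rangle+(b/2a)|u-x_0|^2$ has a minimizer $u$. By the sum rule, there is $v\in\partial f(u)$ with

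$$|v-y_0|=(b/a)|u-x_0|,\qquad \langle u-x_0,y_0-v\rangle=(b/a)|u-x_0|^2 .$$

The inequalities $f(x_0)\ge f(u)+\langle x_0-u,v\rangle$ and $f(u)+g(y_0)\ge\langle u,y_0\rangle$ give $h\ge\langle u-x_0,y_0-v\rangle$. Hence $|u-x_0|\le a$ and $|v-y_0|\le b$.

The part of $\Gamma(t)$ satisfying these two bounds is therefore nonempty almost everywhere. A measurable selection from it lies in $E_X\times F_Y$, and Proposition 1 applies. ∎

## §3. Integral Functionals Without Subgradients.

We begin with an explicit example. Let $T$ consist of one copy of $(0,1)$ for each integer $k\ge3$, the $k$th copy carrying the measure $2^{-k}dt$. Take $X=R^1$ and the perfect pair

$$L=\bigcap_{p<\infty}L^p,\qquad M=\bigcup_{q>1}L^q .$$

On the $k$th copy let

$$f(t,u)=\tfrac12\,t^{-1+3/k}\,(u-t^{-1/k})^2. \tag{9}$$

Then $I_f$ is finite on all of $L^\infty$ and $I_g(0)=0$, so $f$ is admissible. Suppose that $x\in L$ and $y$ satisfy (2), and fix $k$. Since $x\in L^{2k}$, the set of $t<\tau$ where $|x(t)|>\frac12t^{-1/k}$ has measure $O(\tau^2)$. For small $\tau$ it follows that $|y|\ge\frac12\tau^{-1+2/k}$ on at least half of $(0,\tau)$. Hence $y\notin L^q$ for $q>k/(k-2)$. As $k$ is arbitrary, $y\notin M$, and $\partial I_f$ is empty.

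This behavior turns out to be typical. Let $\Theta$ be the completely metrizable space $L^2\times L^0_Y\times L^0$. For $\theta=(r,b,s)\in\Theta$ put

$$f_\theta(t,u)=\tfrac12\big(\langle u,b(t)\rangle-r(t)\big)^2+\tfrac12e^{s(t)}|u|^2. \tag{10}$$

This integrand is finite, continuous and convex in $u$. It is admissible for every pair, with $x_0=0$ and $y_0=0$.

We call $(L,M)$ *regular* if at least one of the following conditions holds.

(R1) $\mu$ is separable, and $L$ and $M$ are analytic subsets of $L^0_X$ and $L^0_Y$.

(R2) $L$ or $M$ carries a locally convex Fréchet topology finer than that of convergence in $\lambda$-measure.

The first condition allows all Borel spaces, and the second needs no separability.

**Theorem 2.** *Let $(L,M)$ be a regular pair. If $\partial I_f$ is nonempty for every admissible $f$, then $M^\times=L^{\times\times}$, and this space is a Banach function space under a suitable norm.*

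*If the atoms of $\mu$ have finite total measure, the same conclusion holds as soon as $\partial I_{f_\theta}$ is nonempty for a nonmeager set of $\theta\in\Theta$.*

Together with Proposition 1 and Theorem 1, this gives the characterization.

**Corollary.** *For a regular perfect pair $(L,M)$, the following are equivalent.*

(a) *$\partial I_f$ is maximal monotone for every admissible $f$.*

(b) *$\partial I_f$ is nonempty for every admissible $f$.*

(c) *$L$ is a Banach function space under some norm.*

*If these conditions fail and the atoms of $\mu$ have finite total measure, then $I_{f_\theta}$ is nowhere subdifferentiable for all $\theta$ outside a meager set.*

The norm will be built from the subgradients themselves. Call $(u,v)\in L^0_X\times L^0_Y$ a *solution* for $\theta$ if it satisfies (2) for $f_\theta$. Pointwise, this means

$$v=(\langle u,b\rangle-r)\,b+e^sj,\qquad\text{where } |j|=|u|,\quad\langle u,j\rangle=|u|^2. \tag{11}$$

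Pairing (11) with $u$ gives

$$e^s|u|^2\le\langle u,v\rangle+r^2/4. \tag{12}$$

When a solution $(u_\theta,v_\theta)$ has been chosen for each $\theta$ in a set $D\subset\Theta$, we write

$$p_D(x)=\sup_{\theta\in D}[x,v_\theta],\qquad q_D(y)=\sup_{\theta\in D}[u_\theta,y]. \tag{13}$$

The following estimate says that, apart from finitely many atoms, these two seminorms control the pairing. Recall that a measurable function is almost everywhere constant on each atom, and that each atom has finite measure.

**Lemma 1.** *Suppose that $D$ is somewhere dense in $\Theta$ and that $C=\sup_{\theta\in D}[u_\theta,v_\theta]$ is finite. Then there are a finite union $Z$ of atoms and a constant $K$ such that*

$$[x,y]_{T\setminus Z}\le K\,p_D(x)\,q_D(y) \tag{14}$$

*for all $x\in L^0_X$ and $y\in L^0_Y$ with $p_D(x)$ and $q_D(y)$ finite.*

**Proof.** Let $\theta_0$ be an interior point of the closure of $D$. There is $\delta\in(0,1]$ such that this closure contains every $\theta=(r,b,s)$ that agrees with $\theta_0$ outside a set $S$ satisfying

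$$\lambda(S)\le\delta,\qquad\int_Sr^2\,d\mu\le\delta^2 .$$

Here we use the absolute continuity of the integral for the $L^2$ component of $\theta_0$.

By homogeneity it suffices to treat $x,y$ with $p_D(x)\le1$ and $q_D(y)\le1$. After multiplying $x$ by a measurable sign, we may assume that $c=\langle x,y\rangle\ge0$. We claim that

$$N:=\int_Sc\,d\mu\le(C+3)^2/\delta^2\quad\text{whenever }\lambda(S)\le\delta. \tag{15}$$

By monotone convergence, we may suppose that $c>0$ on $S$ and $0<N<\infty$. Let $\theta$ equal $\theta_0$ outside $S$, and on $S$ set

$$r=\delta\sqrt{c/N},\qquad b=y/\sqrt c,\qquad e^s=c/(N|x|^2). \tag{16}$$

Then $\theta$ is in the closure of $D$. Choose $\theta_k=(r_k,b_k,s_k)\in D$ converging to $\theta$ almost everywhere, and let $(u_k,v_k)$ be the chosen solutions. Put

$$H_k=|\langle u_k,y\rangle|+|\langle x,v_k\rangle|+|\langle u_k,v_k\rangle|,\qquad H=\liminf_k H_k .$$

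Fatou's lemma gives $\int H\,d\mu\le C+2$.

Fix $t\in S$ outside a null set, and pass to a subsequence, depending on $t$, along which $H_k(t)\to H(t)<\infty$. All quantities are now evaluated at $t$. By (12), the vectors $u_k$ are bounded. By (11) and (12),

$$\begin{aligned}\big|\langle x,v_k\rangle-(\langle u_k,b_k\rangle-r_k)\langle x,b_k\rangle\big|&\le e^{s_k}|x||u_k|\\&\le\tfrac12e^{s_k}|x|^2+\tfrac12|\langle u_k,v_k\rangle|+\tfrac18r_k^2 .\end{aligned}$$

Since $u_k$ is bounded and $b_k\to y/\sqrt c$, we also have

$$(\langle u_k,b_k\rangle-r_k)\langle x,b_k\rangle=\langle u_k,y\rangle-\delta c/\sqrt N+o(1).$$

Passing to the limit, we obtain

$$\delta c/\sqrt N\le H+c/(2N)+r^2/8$$

almost everywhere on $S$. Integration gives $\delta\sqrt N\le C+2+\frac12+\frac18$, which proves (15).

Let $Z$ be the union of the atoms of $\lambda$-measure greater than $\delta$. There are finitely many of these, and $T\setminus Z$ can be partitioned into finitely many sets of $\lambda$-measure at most $\delta$. Summing (15) over the partition proves (14). ∎

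For chosen solutions, define

$$\Phi(\theta,\theta')=[u_\theta,v_\theta]+[u_\theta,v_{\theta'}]+[u_{\theta'},v_\theta]. \tag{17}$$

This is finite when the solutions lie in $L\times M$. The next lemma requires no regularity.

**Lemma 2.** *Let $(L,M)$ be a pair. Suppose that there are a somewhere dense set $D_0\subset\Theta$, a nonmeager set $D_1\subset\Theta$, and solutions $(u_\theta,v_\theta)\in L\times M$ for $\theta\in D_0\cup D_1$, such that $\Phi$ is bounded on $D_0\times D_1$. Suppose also that either the atoms have finite total measure, or $\partial I_f$ is nonempty for every admissible $f$. Then $M^\times=L^{\times\times}$, and this is a Banach function space under a suitable norm.*

**Proof.** We repeatedly use the fact that a finite real function on a nonmeager set is bounded on some nonmeager subset. Such a subset is somewhere dense.

*Step 1.* The numbers $p_{D_0}(u_\theta)$ and $q_{D_0}(v_\theta)$ are bounded for $\theta\in D_1$. Lemma 1, applied to $D_0$, gives a finite union $Z_0$ of atoms such that $[u_\theta,v_{\theta'}]_{T\setminus Z_0}$ is bounded on $D_1\times D_1$. Choose a nonmeager $D\subset D_1$ on which the values of $u_\theta$ and $v_\theta$ on $Z_0$ are bounded. Then

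$$\sup_{\theta,\theta'\in D}[u_\theta,v_{\theta'}]<\infty. \tag{18}$$

*Step 2.* Let $x\in M^\times$. Since each $[x,v_\theta]$ is finite, there is a nonmeager $D'\subset D$ with $p_{D'}(x)<\infty$. By (18), $q_{D'}(v_\theta)$ is bounded for $\theta\in D$. Lemma 1, applied to $D'$, gives a finite union $Z(x)$ of atoms with

$$\sup_{\theta\in D}[x,v_\theta]_{T\setminus Z(x)}<\infty. \tag{19}$$

In the same way, each $y\in L^\times$ has a finite union $Z(y)$ of atoms with

$$\sup_{\theta\in D}[u_\theta,y]_{T\setminus Z(y)}<\infty. \tag{20}$$

These conclusions, like (18), persist when $D$ is made smaller.

*Step 3.* We shrink $D$, keeping it nonmeager, so that on each atom the values of $u_\theta$ and $v_\theta$ are bounded for $\theta\in D$.

Suppose first that the union $S$ of the atoms has finite measure. Pairing with norming functions supported in $S$ shows that $\int_S(|u_\theta|+|v_\theta|)\,d\mu$ is finite for each $\theta$. It suffices to make this quantity bounded on $D$.

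In the other case, it suffices to show that boundedness fails on only finitely many atoms, since one further shrinking takes care of those. Suppose that $\{v_\theta(A_n)\mid\theta\in D\}$ is unbounded for distinct atoms $A_1,A_2,\dots$. By the uniform boundedness principle, there are $e_n\in X$ with

$$\sup_{\theta\in D}|\langle e_n,v_\theta(A_n)\rangle|=\infty .$$

We use the familiar device of an infinite slope in each of infinitely many coordinates (compare the example in [3]). For $t\in A_n$ let

$$f(t,\tau e_n)=-\frac{\sqrt\tau}{2^{n}\mu(A_n)}\qquad(0\le\tau\le1),$$

and let $f(t,u)=+\infty$ for other $u$. Put $f=0$ for $t$ outside these atoms. Then $f$ is a normal convex integrand with $I_f(0)=0$ and $I_g(0)=1$. By hypothesis, $\partial I_f(x)$ is nonempty for some $x\in L$. Since $f_t$ has no subgradient at $0$ when $t\in A_n$, we have $x(A_n)=\tau_ne_n$ with $\tau_n>0$ for every $n$. This contradicts (19).

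If instead the values of $u_\theta$ are unbounded on infinitely many atoms, construct $g$ in this manner and let $f$ be its conjugate. The contradiction is then with (20).

Combining this step with (19) and (20), we find that $p=p_D$ is finite on $M^\times$ and $q=q_D$ is finite on $L^\times$.

*Step 4.* Take $Z$ and $K$ from Lemma 1 for the final set $D$, and let

$$E=\{x\in L^0_X\mid p(x)<\infty\}.$$

If $x\in E$ and $y\in L^\times$, then $[x,y]<\infty$ by (14), the integral over $Z$ being automatically finite. Hence

$$M^\times\subset E\subset L^{\times\times}\subset M^\times .$$

On $E$ define

$$\|x\|=p(x)+\int_Z|x|\,d\mu. \tag{21}$$

This is a seminorm satisfying (6), and the right side is lower semicontinuous on $L^0_X$.

Let $S$ have finite measure. The seminorm $q$ is finite and lower semicontinuous on the Banach space $L^\infty_Y(S)\subset M$. It is therefore bounded on the unit ball by a constant $C_S$. Applying (14) to a norming function of $x$, restricted to $S$, gives

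$$\int_{S\setminus Z}|x|\,d\mu\le KC_S\,p(x).$$

Thus (21) is a norm, and the inclusion of $E$ in $L^0_X$ is continuous. A Cauchy sequence in $E$ converges in $L^0_X$. By lower semicontinuity, its limit belongs to $E$ and the convergence is in norm. ∎

**Proof of Theorem 2.** Let $\Theta_0$ be the set of parameters that have a solution in $L\times M$. Under either hypothesis of the theorem, $\Theta_0$ is nonmeager. We need only produce the sets $D_0$ and $D_1$ of Lemma 2.

Assume (R1). Then $\Theta$ is Polish. The triples $(\theta,u,v)$ in which $(u,v)$ is a solution for $\theta$ form a closed set, as one sees by passing to almost everywhere convergent subsequences in the subgradient inequality. The triples with $(u,v)\in L\times M$ therefore form an analytic set, whose projection is $\Theta_0$.

The Jankov–von Neumann theorem gives a selection $\theta\mapsto(u_\theta,v_\theta)$ on $\Theta_0$ that is measurable for the $\sigma$-algebra generated by the analytic sets. Those sets have the Baire property, and a Baire measurable map between Polish spaces is continuous on a dense $G_\delta$ [9, 18.1, 21.6 and 8.38]. Hence the selection is continuous on a $G_\delta$ set $G\subset\Theta_0$ that is a dense subset of some nonempty open set.

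The function $\Phi$ is finite and lower semicontinuous on the Polish space $G\times G$. By Baire's theorem it is bounded on $D_0\times D_1$ for some nonempty relatively open subsets $D_0,D_1$ of $G$. Both are nonmeager in $\Theta$.

Assume (R2), with the topology of $L$ given by increasing seminorms $\|\cdot\|_n$. The case of $M$ is symmetric. Choose any solutions in $L\times M$ over $\Theta_0$. For each $\theta\in\Theta_0$ there are integers $m,n$ with

$$\|u_\theta\|_n\le m,\qquad [x,v_\theta]\le m\|x\|_n\quad(x\in L).$$

One choice of $(m,n)$ works on a nonmeager set $D$. Then $\Phi\le3m^2$ on $D\times D$, and we take $D_0=D_1=D$. ∎

**Remark.** The condition on the atoms cannot be omitted from the second assertion of Theorem 2. For counting measure on the integers, let $L$ be the finitely supported real sequences and $M$ all real sequences. This pair is perfect and regular, and $L$ has no complete norm. Yet $(0,-rb)$ is a solution for every $\theta$.

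## §4. A Converse of Lozanovskii's Theorem, With an Independence Result.

Proposition 2 and Theorem 2 combine into a statement that no longer mentions convex functions. Conditions (R1) and (R2) make sense without decomposability, and we use them in that generality.

**Theorem 3.** *Let $E$ and $F$ be solid linear subspaces of $L^0$ that satisfy* (R1) *or* (R2)*, and suppose that $E\cdot F=L^1$. Then $F^\times=E^{\times\times}$, and this is a Banach function space under a suitable norm. In particular, if $E=E^{\times\times}$, then $E$ is a Banach function space.*

**Proof.** Factor a strictly positive summable function as $ab$, with $a\in E$ and $b\in F$. By solidity we may take $a,b>0$. Replace $\mu$ by $ab\,d\mu$, $E$ by $a^{-1}E$, and $F$ by $b^{-1}F$. This preserves the bracket (4), the hypotheses and the conclusion. The new measure is finite, and the new spaces are solid and contain $L^\infty$, so they are decomposable. Now apply Proposition 2 and Theorem 2 with $X=R^1$. ∎

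It remains to consider pairs that are not regular. Here the answer depends on the axioms of set theory.

**Theorem 4.** *Assume the continuum hypothesis. Let $\mu$ be Lebesgue measure on $[0,1]$ or counting measure on the positive integers. There is a perfect pair $(E,F)$ of spaces of real functions such that $E\cdot F=L^1$, while $E$ is not a Banach function space under any norm.*

*For every $X$, the pair $(E_X,F_Y)$ is perfect and satisfies condition* (a) *of the corollary in §3, but not condition* (c).

**Proof.** List the nonnegative summable functions as $h_\alpha$ and the Borel subsets of $L^0$ as $B_\alpha$, for $\alpha<\omega_1$. Let $w=1$ on $[0,1]$, or $w(n)=2^{-n}$ on the integers.

Starting from the pair $(w,w)$, we construct strictly positive functions $a_\alpha,b_\alpha$ with $a_\alpha b_\alpha\in L^1$. Each pair will dominate a positive multiple of every earlier pair. This ensures that $[a_\alpha,b_\beta]<\infty$ for all $\alpha,\beta$.

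At stage $\alpha$, arrange the earlier pairs, including $(w,w)$, in a sequence $(a^{(n)},b^{(n)})$, $n\ge1$, allowing repetitions. Put

$$c_n=2^{-n}\Big(1+\max_{i,j\le n}[a^{(i)},b^{(j)}]\Big)^{-1},\qquad a=\sum_nc_na^{(n)},\qquad b'=\sum_nc_nb^{(n)} .$$

Then $\int ab'\,d\mu\le1$, so both series are finite almost everywhere. Let $b=b'+h_\alpha/a$. The product $ab$ is summable and dominates $h_\alpha$.

Choose disjoint sets $S_n$ with $0<m_n=\int_{S_n}ab\,d\mu\le4^{-n}$. Let $\varphi=m_n^{-1/2}$ on $S_n$ and $\varphi=1$ elsewhere. Then

$$\varphi\ge1,\qquad\varphi ab\in L^1,\qquad\varphi^2ab\notin L^1. \tag{22}$$

Define

$$(a_\alpha,b_\alpha)=\begin{cases}(a,\varphi b)&\text{if }\varphi b\notin B_\alpha,\\ (\varphi a,b)&\text{if }\varphi b\in B_\alpha.\end{cases} \tag{23}$$

Now let $F=\{a_\alpha\mid\alpha<\omega_1\}^\times$ and $E=F^\times$. Then $F=E^\times$, $a_\alpha\in E$ and $b_\alpha\in F$. Both spaces are solid and contain $w$, so they are decomposable. Since $h_\alpha\le a_\alpha b_\alpha$ for all $\alpha$, we have $E\cdot F=L^1$.

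In the first case of (23), $\varphi b\in F\setminus B_\alpha$. In the second, (22) shows that $\varphi b\in B_\alpha\setminus F$. Thus $F$ is not Borel. If $E$ were a Banach function space, however, $F$ would be the union of the closed sets

$$\{y\in L^0\mid[x,y]\le n\text{ whenever }x\in E,\ \|x\|\le1\},\qquad n=1,2,\dots .$$

This proves the first assertion.

Pairing with norming functions shows that $(E_X)^\times=F_Y$ and $(F_Y)^\times=E_X$. Condition (a) follows from Proposition 2. If $E_X$ were a Banach function space, its closed subspace of functions with values in a fixed line of $X$ would make $E$ one as well. ∎

For the opposite direction we obtain the hypothesis of Lemma 2 by forcing. Related partition properties for somewhere dense sets in Cohen extensions are studied by Lambie-Hanson and Zucker [12].

Let $V[G]$ be obtained by adding $\aleph_2$ Cohen reals to a model $V$ of the continuum hypothesis. We use three standard facts [1, §11.3; 11, Chapter VIII].

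(i) In $V[G]$, every perfect Polish space has a nonmeager subset of size $\aleph_1$, and it is not a union of $\aleph_1$ meager sets.

(ii) Every $\omega_1$-sequence of reals in $V[G]$ lies in an intermediate model $V_1$ generated over $V$ by $\aleph_1$ of the Cohen reals. This model satisfies the continuum hypothesis and has the same cardinals as $V[G]$.

(iii) For such a $V_1$, every real of $V[G]$ lies in an intermediate extension $V_1[H]$ by a countable forcing.

**Theorem 5.** *In $V[G]$, for every separable $\mu$, the first assertion of Theorem 2, the equivalence of* (a), (b), (c) *for perfect pairs, and Theorem 3 all hold without* (R1) *or* (R2).

**Proof.** We work in $V[G]$. It suffices to prove the first assertion of Theorem 2, since the others follow from it as before.

Choose a solution $(u_\theta,v_\theta)\in L\times M$ for every $\theta$ in the perfect Polish space $\Theta$. Identify $L^0_X\times L^0_Y$ with the Cantor space by a Borel isomorphism, and let $\sigma(\theta)$ be the real corresponding to $(u_\theta,v_\theta)$. Since (4) is a Borel function, there are Borel sets $C_n$ of pairs of reals such that

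$$\Phi(\theta,\theta')\le n\iff(\sigma(\theta),\sigma(\theta'))\in C_n .$$

By (i), choose a nonmeager set $\{\theta_\alpha\mid\alpha<\omega_1\}$. By (ii), choose $V_1$ containing the sequence $\sigma_\alpha=\sigma(\theta_\alpha)$ and Borel codes for all the $C_n$.

Fix $\theta'\in\Theta$. By (iii), $\sigma(\theta')$ is the value of a name $\tau$ in an extension $V_1[H]$ by a countable forcing. For a condition $\pi$ and an integer $n$, let

$$W_{\pi,n}=\{\alpha<\omega_1\mid \pi\text{ forces }(\sigma_\alpha,\tau)\in C_n\}.$$

Each of these sets belongs to $V_1$. Membership in a coded Borel set is absolute, and $\Phi$ is finite. Hence the countably many sets $W_{\pi,n}$ with $\pi\in H$ cover $\omega_1$, and $\Phi(\theta_\alpha,\theta')\le n$ for $\alpha$ in such a set.

One of these sets indexes a somewhere dense subset of $\Theta$. By separability, so does its intersection $W$ with some countable ordinal. Note that $W\in V_1$.

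We have assigned to each $\theta'\in\Theta$ an integer $n$ and a bounded subset $W$ of $\omega_1$ belonging to $V_1$. By the continuum hypothesis in $V_1$, there are only $\aleph_1$ such choices. By (i), the same choice $(n,W)$ is made on a nonmeager set $D_1$. The set $D_0=\{\theta_\alpha\mid\alpha\in W\}$ is somewhere dense, and $\Phi\le n$ on $D_0\times D_1$. Lemma 2 completes the proof. ∎

**Corollary.** *Let $\mu$ be Lebesgue measure on $[0,1]$ or counting measure on the positive integers. If ZFC is consistent, it neither proves nor refutes either of the following statements.*

1. *Every perfect pair on which all admissible $\partial I_f$ are maximal monotone consists of a Banach function space and its Köthe dual.*
2. *Every space $E=E^{\times\times}$ of real functions with $E\cdot E^\times=L^1$ is a Banach function space.*
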